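# Copeland Dueling Bandit Problem: Exact Second-Order Regret at Every Preference Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regret of recommending a Copeland winner from pairwise comparisons. Komiyama, Honda and Nakagawa (2016) showed that regret $C^*\log T+o(\log T)$ is optimal and, under two uniqueness assumptions, attainable. We remove both assumptions and determine the next term. Among algorithms that do not know the horizon and satisfy a mild consistency condition, the smallest remainder that holds uniformly near a preference matrix $\mu$ is
$$\kappa(\mu)\,\frac{\log T}{\log\log T\cdot\log\log\log T\cdots}.$$
The coefficient $\kappa(\mu)$ comes from a matrix game whose entries are the optimal costs of switching between Copeland winners. It is positive exactly when the set of optimal allocations is disconnected. One polynomial-time algorithm attains it at every matrix. Without the consistency condition the remainder can be made bounded in $T$, but the bound must then be doubly exponential in a power of the inverse gap.

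## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses among $K$ arms of unknown quality. Its performance is measured by regret, the loss caused by not always choosing a best arm. In the dueling bandit problem (Yue et al., 2012), the learner chooses two arms and sees only which one is preferred. This models settings such as ranker evaluation, where comparisons are easier to obtain than scores.

An arm that beats every other arm is a Condorcet winner. Such an arm may not exist, so one asks instead for a Copeland winner, an arm with the fewest defeats. There can be several, and the learner needs to certify only one. It should choose the one that is cheapest to certify, but it learns the costs only while paying them. This paper determines exactly how much regret that choice adds.

### 1.1 Related work

Lai and Robbins (1985) and Graves and Lai (1997) identified optimal coefficients of $\log T$ in bandit problems. Komiyama et al. (2015) did so for dueling bandits with a Condorcet winner. General methods for approaching such coefficients are due to Combes et al. (2017), Degenne et al. (2020), and Wagenmaker and Foster (2023). The last two give finite-time bounds. All three assume a unique optimal action, which excludes the case of several Copeland winners.

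The closest ideas come from pure exploration. Degenne and Koolen (2019) observed that multiple correct answers can make the set of optimal allocations non-convex. They restored first-order optimality by staying with one answer from a shortlist. Poiani et al. (2025) analyzed that method non-asymptotically. We borrow the shortlist. To be optimal at second order, we must also decide how to randomize among winners and how to move between them.

**Existing results on the Copeland dueling bandit problem:** Zoghi et al. (2015) and Wu and Liu (2016) proved logarithmic regret bounds that do not match the optimal coefficient. Komiyama, Honda and Nakagawa (2016), cited below as KHN, found that coefficient, $C^*$. Their Theorem 3 bounds the regret of CW-RMED by $C^*\log T+o(\log T)$. It assumes that the cheapest winner is unique and that each winner has a unique optimal allocation. It states no rate and no uniformity in the matrix. See Bengs et al. (2021) for a survey.

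*Table 1: Remainders added to $C^*\log T$. Here $\phi(T)=\log T/(\log\log T\cdot\log\log\log T\cdots)$.*

| Algorithm | Remainder | Extra assumption |
|---|---|---|
| CW-RMED (KHN) | $o(\log T)$ | two uniqueness conditions |
| CW-PS (Theorem 4) | $(\kappa+o(1))\phi(T)$, locally minimax optimal | none |
| CW-PS (Theorem 4) | $O(\sqrt{\log T})$ | unique cheapest winner |
| Variant (Theorem 5(i)) | $O(1)$, with a doubly exponential constant | none |
| Variant (Theorem 5(ii)) | $O((\log T)^{2/3})$ | known horizon |

**Contributions:** First, we prove a second-order lower bound with a coefficient $\kappa(\mu)$ defined at every preference matrix (Section 3). Second, we give an algorithm, Copeland Winners with Planned Switching (CW-PS), that attains this coefficient at all matrices simultaneously (Section 4.1). Third, we show what changes if the consistency condition is dropped or the horizon is known (Section 4.2). Finally, we compute $\kappa$ in examples, including the matrix on which KHN test the failure of their assumptions (Section 5). The absolute constants in our analysis are very large, and we make no claim about practical horizons.

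## 2 Problem Setup

There are $K\ge2$ arms and a preference matrix $\mu$ with $\mu_{ji}=1-\mu_{ij}\in[0,1]$. As in KHN, every matrix considered has a positive gap $\Delta=\min_{i\ne j}|\mu_{ij}-1/2|$. In each round the learner draws a pair $(i,j)$, possibly with $i=j$, and observes an independent $\mathrm{Bernoulli}(\mu_{ij})$ outcome.

Arm $i$ beats $j$ if $\mu_{ij}>1/2$, and these relations form the *tournament* of $\mu$. Let $L_i$ be the number of arms that beat $i$. For the analysis, order the arms so that $L_1\le\dots\le L_K$. The Copeland winners are $\mathcal C=\{i:L_i=L_1\}$. Drawing $(i,j)$ costs
$$r_{ij}=\frac{L_i+L_j-2L_1}{2(K-1)}\le1,$$
and $R(T)$ is the total cost of $T\ge 3$ rounds. An algorithm is *anytime* if it does not use $T$.

Let $\mathcal E$ be the set of the $M=\binom K2$ unordered pairs of distinct arms. For $e\in\mathcal E$, let $N_e(T)$ be its number of draws and let $d_e=d_{\rm KL}(\mu_e,1/2)\ge2\Delta^2$ be its Bernoulli divergence from $1/2$. Its *price* is $c_e(\mu)=r_e/d_e$. A pair is *free* if both arms are in $\mathcal C$, which is the same as having price zero.

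A set $F\subset\mathcal E$ *overturns* $w\in\mathcal C$ if $w$ is no longer a Copeland winner after the pairs in $F$ are reversed. Define
$$P_w=\Big\{x\in\mathbb R_+^{\mathcal E}:\ \sum_{e\in F}x_e\ge1\text{ if $F$ overturns $w$},\ \ x_e\ge1\text{ if $e$ is free}\Big\},\qquad P=\bigcup_{w\in\mathcal C}P_w.$$
These sets depend only on the tournament. A *price vector* is a nonnegative vector that vanishes on free pairs. For a price vector $c$, let
$$C_w(c)=\min_{x\in P_w}c\cdot x,\qquad C^*(c)=\min_{w\in\mathcal C}C_w(c),\qquad g_c(x)=c\cdot x-C^*(c).$$
The *cheapest winners* are $\mathcal W(c)=\{w:C_w(c)=C^*(c)\}$. The optimal allocations for such a winner form the set $X_w=\{x\in P_w:g_c(x)=0\}$. We write $C^*(\nu)$ for $C^*(c(\nu))$ and omit the argument at $\mu$. By Fact 9, $C^*$ is the coefficient of KHN.

Let $\Lambda(x)=1$ on $[1,\mathrm e]$ and $\Lambda(x)=\log x\cdot\Lambda(\log x)$ for $x>\mathrm e$. Throughout,
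$$\lambda=\log T,\qquad \phi(T)=\lambda/\Lambda(\lambda).$$
The letter $B$ denotes a quantity bounded by a universal polynomial in $K/\Delta$. It may change between occurrences.

## 3 Regret Lower Bound

A second-order bound requires a quantitative form of consistency. Call an algorithm *moderately consistent* if there are $\alpha\in(0,1)$ and $\beta>0$, which may depend on $K$, such that
$$\mathbb E_\nu[R(T)]\le\beta(\log T)^\beta\exp\exp\big(\Delta(\nu)^{-\alpha}\big)\quad\text{for all }\nu\text{ and }T\ge3.$$
Any polylogarithmic regret bound that is polynomial or singly exponential in $1/\Delta$ implies this condition. Section 4.2 shows that some such condition is needed.

Let $\hat w_T$ be the arm that appears in the most rounds up to $T$, with ties broken by index.

**Lemma 1** (Evidence required for one winner). *Fix a moderately consistent algorithm and $q\in(1,1/\alpha)$, and let $\lambda'=\lambda(1-(\log\lambda)^{-q})$. Let $U$ be a compact set of matrices with a common tournament and entries in $(0,1)$. Under $\nu\in U$, set $Z_e(T)=\lambda'$ for free $e$ and $Z_e(T)=d_e(\nu)N_e(T)$ otherwise. Then the event*
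$$G_T=\{\hat w_T\in\mathcal C,\ Z(T)\in\lambda'P_{\hat w_T}\}$$
*has probability $1-O(1/\lambda)$, uniformly over $U$.*

Thus, at time $t\approx\log T$, the evidence must lie in $tP$. Evidence only accumulates, so changing the certified winner can waste some of it. We now measure this waste.

A *route from $x$ to $w$* is a coordinatewise nondecreasing map $Y:[1,b]\to\mathbb R_+^{\mathcal E}$, for some $b\ge1$, such that
$$Y(1)=x,\qquad Y(t)\in tP\ \text{ for all }t,\qquad Y(b)\in bP_w.$$
Its *waste* and *cost* are
$$\omega(t)=c\cdot Y(t\wedge b)-C^*(c)(t\wedge b)\ge0,\qquad J_c(Y)=\int_1^\infty\frac{\omega(t)}{t^2}\,dt.$$
For $c=c(\mu)$ and $u,w\in\mathcal W$, the *switching cost* $W(u,w)$ is the infimum of $J_c$ over routes from a point of $X_u$ to $w$. In particular $W(u,u)=0$.

Let $\mathcal A$ be the family of sets that equal $\mathcal W(c')$ for price vectors $c'$ arbitrarily close to $c(\mu)$. It contains $\mathcal W$, and all its members are subsets of $\mathcal W$. Define
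$$\kappa(\mu)=\max_{A\in\mathcal A}\ \min_{p}\ \max_{w\in A}\ \sum_{u\in A}p_uW(u,w),\tag{1}$$
where $p$ ranges over probability distributions on $A$.

**Theorem 2.** *For every moderately consistent anytime algorithm, every matrix $\mu$, and every neighborhood $U$ of $\mu$,*
$$\limsup_{T\to\infty}\ \sup_{\nu\in U}\ \frac{\mathbb E_\nu[R(T)]-C^*(\nu)\log T}{\phi(T)}\ \ge\ \kappa(\mu).$$

The idea is as follows. Suppose that the costs of the winners in $A$ differ by about $\delta$. While $\log T\le1/\delta$, the learner cannot tell which is cheapest, so it follows a winner drawn from some distribution $p$. By $\log T=\mathrm e^{1/\delta}$, a wrong choice costs much more than $\phi(T)$, so the learner must have switched. Since $\int_x^{\mathrm e^x}dt/(t\Lambda(t))=1$, a remainder $\kappa\phi(T)$ pays for $\kappa$ units of switching cost over this interval.

For fixed $T$, the numerator in Theorem 2 is continuous in $\nu$. Hence the bound also holds with $U$ replaced by any dense subset, and excluding a null set of degenerate matrices does not avoid it. The proofs are in Appendix B.

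### 3.1 Properties of the coefficient

**Theorem 3.** *Let $m=|\mathcal W|$.*

*(i) $W(u,w)\le C^*$ for all $u,w\in\mathcal W$, and $\kappa\le(1-1/m)C^*$.*

*(ii) $\kappa>0$ if and only if $\bigcup_{w\in\mathcal W}X_w$ is disconnected.*

*(iii) If $\mathcal W=\{u,w\}$, then $\kappa=\dfrac{W(u,w)W(w,u)}{W(u,w)+W(w,u)}$, where $0/0=0$.*

The proof is in Appendix C.

## 4 Algorithms

We first describe CW-PS and its regret bound. We then give two variants.

### 4.1 CW-PS

Suppose one arm of the pair $e$ has won $s$ of its first $k$ comparisons. We use the mixture likelihood ratio (Robbins, 1970)
$$\Psi_e(k)=\log\frac{2^k}{(k+1)\binom ks},\qquad \tau_e(z)=\min\{k:\Psi_e(k)\ge z\}\quad(z=1,2,\dots).$$
To *raise $e$ to level $z$* is to draw it until it has at least $\tau_e(z)$ comparisons in total. Its *verdict at level $z$* is the majority among its first $\tau_e(z)$ outcomes.

The algorithm uses a *schedule* $y^\sigma(\ell)\in\ell P\cap[0,2\ell]^{\mathcal E}$ for each tournament $\sigma$. In its description, $\mathcal C$, $r_e$ and $P_w$ are those of $\sigma$.

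> **Algorithm 1.** For stages $\ell=1,2,\dots$:
>
> 1. Raise every pair to level $\lceil\sqrt\ell\rceil$. Let $\sigma$ be the tournament of verdicts at this level.
> 2. Compute $y=y^\sigma(\ell)$ and choose $w\in\mathcal C$ with $y\in\ell P_w$.
> 3. Raise each $e$ to level $z_e=\max\{\lceil\sqrt\ell\rceil,\lceil y_e\rceil\}$.
> 4. If all verdicts at these levels agree with $\sigma$, draw $(w,w)$ for $\Theta_\ell=\lfloor\mathrm e^\ell/(2\ell+1)^{M+2}\rfloor$ rounds.

The schedule is assembled from *plans*. For a given $\sigma$, the plan with parameter $a\ge1$ is computed in four steps.

1. **Prices.** Set $\hat c_e=r_e\tau_e(z)/z$ with $z=\lceil a^{10}\rceil$. For each $u\in\mathcal C$, let $x^u$ be a vertex of $P_u$ minimizing $\hat c\cdot x$.
2. **Candidates.** Let $S=\{u:g_{\hat c}(x^u)\le a^{-3}\}$. Among price vectors $c'$ with $g_{c'}(x^u)=0$ for all $u\in S$, choose one nearest to $\hat c$ in $\ell_1$ distance. The zero vector is always feasible. Put $A=\{u\in\mathcal W(c'):g_{\hat c}(x^u)\le a^{-2}\}$, so that $S\subset A$.
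3. **Routes.** Let $Q=\max\{1,\lfloor\sqrt{\log_Ka}\rfloor\}$ and $t_j=1+j/Q$. A *grid route* has $b\in\{t_0,\dots,t_{Q^2}\}$, and on each $(t_{j-1},t_j]$ it is constant with coordinates at most $t_j$. For distinct $u,w\in\mathcal C$, let $Y^{uw}$ minimize $J_{\hat c}$ among grid routes from $x^u$ to $w$. Let $Y^{uu}$ be the route from $x^u$ with $b=1$.
4. **Target.** Choose a distribution $p$ on $A$ minimizing $\max_{w\in A}\sum_up_uJ_{\hat c}(Y^{uw})$. Draw the *target* of the plan from $p$, using fresh randomness.

Plans are adopted at random stages. Draw $a_0$ uniformly from $[0,1)$ and set, for $k\ge1$,
$$a_k=\mathrm e^{a_{k-1}},\qquad \rho_k=a_k^{20}\exp\big(V_k\sqrt{\log a_k}\big),$$
where the $V_k$ are independent and uniform on $[0,1]$. The $\rho_k$ are increasing, and $\rho_k\le a_k^{21}$ for $k\ge2$. The random phase $a_0$ adapts the random offset used in online bidding (Chrobak et al., 2008).

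Let $w_k$ be the target of the plan with parameter $a_k$, and let $x_k$ be the vertex $x^{w_k}$ of that plan. For $k\ge2$, let $Y_k:[1,b_k]\to\mathbb R_+^{\mathcal E}$ be the route $Y^{w_{k-1}w_k}$ of the plan with parameter $a_{k-1}$. Set $y^\sigma(\ell)=\ell\mathbf 1$ for $\ell\le\rho_2$, and
$$y^\sigma(\ell)=\rho_kY_k\big((\ell/\rho_k)\wedge b_k\big)+(\ell-\rho_kb_k)_+\,x_k\qquad(\rho_k<\ell\le\rho_{k+1},\ k\ge2).\tag{2}$$
This vector lies in $\ell P\cap[0,2\ell]^{\mathcal E}$, by the definition of a grid route and the convexity of $P_{w_k}$. Line 1 of Algorithm 1 supplies all the data it needs, since $a_k^{10}\le\sqrt\ell$. CW-PS is Algorithm 1 with this schedule.

**Theorem 4.** *CW-PS is anytime and satisfies the following at every matrix $\mu$.*

*(i) For all $T\ge3$, $\ \mathbb E[R(T)]\le C^*\log T+B\phi(T)$.*

*(ii) For every $\varepsilon>0$ there are a neighborhood $U$ of $\mu$ and a number $T_0$ such that*
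$$\mathbb E_\nu[R(T)]\le C^*(\nu)\log T+(\kappa(\mu)+\varepsilon)\phi(T)\qquad(\nu\in U,\ T\ge T_0).$$

*(iii) If the cheapest winner is unique, then $\mathbb E[R(T)]\le C^*\log T+O(\sqrt{\log T})$, with a constant depending on $\mu$.*

The proof is in Appendix D. Part (i) makes CW-PS moderately consistent. Theorems 2 and 4 therefore give, for every $\mu$,
$$\min_{\rm algorithms}\ \inf_{U\ni\mu}\ \limsup_{T\to\infty}\ \sup_{\nu\in U}\ \frac{\mathbb E_\nu[R(T)]-C^*(\nu)\log T}{\phi(T)}=\kappa(\mu).$$
The minimum is over moderately consistent anytime algorithms, and CW-PS attains it at all $\mu$.

#### 4.1.1 Computation of a plan

Each $P_w$ has a small linear description. For $i\ne w$, let $D_i$ be the pairs other than $\{w,i\}$ that are won by $w$ or lost by $i$. Reversing one of them raises $L_w-L_i$ by one. Reversing $\{w,i\}$ raises it by two if $w$ beats $i$. No other reversal raises it.

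Let $q_i=L_i-L_w+1$. Let $s_{i,q}(x)$ be the sum of the $q$ smallest coordinates of $x$ in $D_i$, taken to be $0$ if $q\le0$ and $\infty$ if $q>|D_i|$. The overturning constraints are equivalent to
$$s_{i,q_i}(x)\ge1\quad(i\ne w),\qquad x_{wi}+s_{i,q_i-2}(x)\ge1\quad(w\text{ beats }i).$$
For $1\le q\le|D_i|$ we have $s_{i,q}(x)=\max_t\{qt-\sum_{e\in D_i}(t-x_e)_+\}$ (Ogryczak and Tamir, 2003). This gives a description with $O(K^2)$ variables and inequalities.

Optimal vertices can therefore be found by lexicographic linear programming. By duality, the projection in step 2 is also a linear program of polynomial size. In step 3, fixing the winner certified on each interval leaves a linear program, and there are at most $K^{Q^2+1}\le K\max\{K,a\}$ such choices. Hence the computation in stage $\ell$ takes a number of operations polynomial in $K$ and $\ell$. The proof of Lemma 13 shows that the expected number of stages is $O(\log T+K^4)$.

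### 4.2 Two variants

**Theorem 5.**

*(i) Replace $\Theta_\ell$ in CW-PS by $\lceil\exp(\ell+\ell/\sqrt{\log(\ell+2)})\rceil$. Then, for every $\mu$ and $T\ge3$,*
$$\mathbb E[R(T)]\le C^*\log T+\exp\exp B.$$
*Conversely, for $K\ge4$ and $\alpha\in(0,1)$, no anytime algorithm has expected regret at most $C^*\log T+O(\exp\exp(\Delta^{-\alpha}))$ uniformly over $\mu$ and $T$.*

*(ii) Given $T$, first raise every pair to level $z=\lceil\lambda^{2/3}\rceil$. Then run Algorithm 1 with $y^\sigma(\ell)=\ell x$, where $x$ minimizes $\sum_er_e\tau_e(z)x_e$ among the vertices of the sets $P_w$. For every $\mu$,*
$$\mathbb E[R(T)]\le C^*\log T+B(\log T)^{2/3}.$$

The proof is in Appendix D. Part (i) is a form of superefficiency: it improves the remainder at each fixed matrix by accepting very large regret when the gap is small. Part (ii) shows that the term $\kappa\phi(T)$ is caused by not knowing the horizon.

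## 5 Examples

Both examples use the description of $P_w$ in Fact 9.

**A top cycle of three arms.** Let $K\ge4$, and let three arms form a cycle and beat all other arms. Then $P_w$ requires $x_e\ge1$ on the free pairs and on the pairs joining $w$ to non-winners, and nothing else. So for $v\ne w$, every vector in $tP_w\cap sP_v$ costs at least $C^*(t+s)$.

Take a route from $X_u$ to $w\ne u$. Let $s$ be the supremum of the times $t$ at which it lies in $tP_v$ for some $v\ne w$. Then $\omega(t)\ge C^*s$ for all $t>s$, so $J_c\ge C^*$. Together with Theorem 3(i), this gives
$$W(u,w)=C^*,\qquad\kappa=(1-1/m)C^*.$$
The MultiSol matrix of KHN has this form with $m=3$. There $C^*=5/(8d_{\rm KL}(0.8,0.5))\approx3.24$ and $\kappa\approx2.16$.

**A switch that should be prepared.** Let $K=4$. Arm 1 beats 2 and 3, arm 2 beats 3 and 4, arm 3 beats 4, and arm 4 beats 1. Choose the probabilities so that
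$$(c_{13},c_{14},c_{23},c_{24},c_{34})=(3,1,1,2,1).$$
Omitting the free coordinate, we have $P_1=\{x_{13}\ge1,\ x_{24}+x_{34}\ge1\}$ and $P_2=\{x_{14},x_{23},x_{24}\ge1\}$. Both winners cost $4$, and
$$c\cdot y\ge4t+3s\ \text{ on }tP_1\cap sP_2,\qquad c\cdot y\ge4t+3s+y_{34}\ \text{ on }tP_2\cap sP_1.\tag{3}$$

The argument of the first example gives $W(2,1)\ge3$. This is attained by keeping the initial evidence and setting $Y_{13}=t$, $Y_{34}=t-1$ for $t>1$.

To go from 1 to 2, use $(Y_{13},Y_{24},Y_{34})=(t,t-1,1)$ on $[1,2)$. At $t=2$, raise $Y_{14},Y_{23},Y_{24}$ to $2$. This route costs
$$\int_1^2\frac{t-1}{t^2}\,dt+\frac72=3+\log2.$$
It buys the dearer pair $\{2,4\}$ in advance, because that evidence remains useful after the switch.

No route does better. Let $s$ be the infimum of the times with $Y(t)\in tP_2$, and let $s'\ge s$ be the supremum of those with $Y(t)\in tP_1$. Put $v=\min\{s,Y_{34}(s)\}\ge1$. On $(v,s)$ the waste is at least $Y_{24}(t)\ge t-v$. By (3), it is at least $3s\ge v$ on $(s,s')$, and at least $3s'+v$ afterwards. Integrating gives
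$$J_c\ge2+\log(s/v)+2v/s\ge3+\log2.$$
Theorem 3(iii) now yields $\kappa=3(3+\log2)/(6+\log2)\approx1.66$. This is below the general bound $C^*/2=2$, and the optimal $p$ is not uniform.

## 6 Conclusion

We determined the locally minimax second-order regret of the Copeland dueling bandit problem at every preference matrix, including its coefficient. One algorithm attains it without uniqueness assumptions. When the optimal allocations form a connected set, the coefficient vanishes, and our results do not identify the smaller order of the uniform remainder. We also leave open whether $W$ has a closed form in general.

## References

- Bengs, V., Busa-Fekete, R., El Mesaoudi-Paul, A., and Hüllermeier, E. Preference-based online learning with dueling bandits: a survey. *JMLR* 22(7), 2021.
- Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. Incremental medians via online bidding. *Algorithmica* 50, 2008.
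- Combes, R., Magureanu, S., and Proutière, A. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
- Degenne, R. and Koolen, W. M. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- Degenne, R., Shao, H., and Koolen, W. M. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.
- Graves, T. L. and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35, 1997.
- Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.
- Komiyama, J., Honda, J., Kashima, H., and Nakagawa, H. Regret lower bound and optimal algorithm in dueling bandit problem. *COLT*, 2015.
- Komiyama, J., Honda, J., and Nakagawa, H. Copeland dueling bandit problem: regret lower bound, optimal algorithm, and computationally efficient algorithm. *ICML*, 2016. arXiv:1605.01677.
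- Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Ogryczak, W. and Tamir, A. Minimizing the sum of the $k$ largest functions in linear time. *Inf. Process. Lett.* 85, 2003.
- Poiani, R., Bernasconi, M., and Celli, A. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.
- Robbins, H. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1970.
- Wagenmaker, A. and Foster, D. J. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.
- Wu, H. and Liu, X. Double Thompson sampling for dueling bandits. *NeurIPS*, 2016.
- Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. The $K$-armed dueling bandits problem. *J. Comput. Syst. Sci.* 78, 2012.
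- Zoghi, M., Karnin, Z., Whiteson, S., and de Rijke, M. Copeland dueling bandits. *NeurIPS*, 2015.

## A Facts

We attach an infinite i.i.d. sequence of outcomes to each pair, independently across pairs. Levels, plans and schedules are then defined whether or not the algorithm reaches them.

**Fact 6** (Standard tools).

(i) (Ville's inequality.) A nonnegative supermartingale started at $1$ ever reaches $\mathrm e^u$ with probability at most $\mathrm e^{-u}$.

(ii) (Hoffman, 1952.) For each real matrix $G$ there is $H$ such that every vector $v$ is within $\ell_1$ distance $H\|(Gv)_+\|_\infty$ of the cone $\{v':Gv'\le0\}$.

(iii) (Lattimore and Szepesvári, 2020, Lemma 15.1.) The divergence between the laws of the first $T$ rounds under $\mu$ and $\nu$ is $\sum_e\mathbb E_\mu[N_e(T)]\,d_{\rm KL}(\mu_e,\nu_e)$.

**Fact 7** (The function $\Lambda$).

*(i) $\Lambda$ is nondecreasing, $\Lambda(x)/\log x\to\infty$, and $\Lambda(x)\le\log x\,(\log\log x)^2$ for $x\ge\mathrm e^{\mathrm e}$. Also, $\Lambda(x^s)\sim s\Lambda(x)$ uniformly for $s$ in compact subsets of $(0,1]$.*

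*(ii) $\int_x^{\mathrm e^x}dt/(t\Lambda(t))=1$ for $x\ge1$.*

*(iii) The expected number of $a_k$ in an interval $I\subset[1,\infty)$ is $\int_Idt/(t\Lambda(t))$.*

*Proof.* The function $\Lambda$ is continuous and piecewise smooth. The quantity $\psi(x)=x\Lambda'(x)/\Lambda(x)$ vanishes below $\mathrm e$ and equals $(1+\psi(\log x))/\log x$ above it. By induction $0\le\psi\le1$, so $\psi(x)\le2/\log x$. Hence $1\le\Lambda(y)/\Lambda(x)\le(\log y/\log x)^2$ for $\mathrm e\le x\le y$. With the recursion for $\Lambda$, this gives (i).

The integral in (ii) has derivative zero and equals $1$ at $x=1$. For (iii), induction shows that each $a_k$, $k\ge1$, has density $1/(t\Lambda(t))$ on its range. These ranges partition $[1,\infty)$. ∎

Each $P_w$ is preserved by increasing coordinates and by truncating them at $1$. Its vertices lie in $[0,1]^{\mathcal E}$, so $C_w$ and $C^*$ are $1$-Lipschitz in the $\ell_1$ norm. Below, a *vertex* means a vertex of some $P_w$.

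**Fact 8** (Nearly optimal allocations). *Fix a price vector $c$.*

*(i) For $\varepsilon\in(0,1)$ and all price vectors $c'$ close enough to $c$, we have $g_{c'}\ge(1-\varepsilon)g_c$ on $P$.*

*(ii) Suppose $g_c\ge\gamma>0$ at all vertices outside a set $\mathcal V$. If $y\in P_u$ and $g_c(y)\le\eta\gamma$ with $\eta<1$, then $y\ge(1-\eta)x$ for some convex combination $x$ of vertices of $P_u$ in $\mathcal V$.*

*Proof.* Each $y\in P_u$ is a convex combination of vertices of $P_u$ plus a nonnegative vector. For (i), the inequality is trivial at vertices with $g_c=0$. It holds by continuity at the finitely many others, and $c'\ge(1-\varepsilon)c$ handles the nonnegative part. For (ii), the vertices outside $\mathcal V$ have total weight at most $\eta$. ∎

**Fact 9** (The constraints of KHN). *The number $C^*$ equals the coefficient in Theorems 2 and 3 of KHN. If $|\mathcal C|\ge2$, then $P_w$ consists of the nonnegative vectors such that:*

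*(a) $x_e\ge1$ whenever $e$ is free or won by $w$;*

*(b) for each $i\ne w$, any $L_i-L_1+1$ pairs lost by $i$ have total at least $1$.*

*Proof.* KHN use the variables $x_e/d_e$ and a family of overturning sets $\mathcal P_{IS}(w,i_2,l,I,S)$. Their upper bounds on the variables and our constraints on free pairs do not affect the minimum. It remains to show that every overturning set $F$ contains one of their sets.

Suppose $F$ puts $i$ ahead of $w$ and contains $s$ wins of $w$. If $s>L_2-L_1$, take $L_2-L_1+1$ of these wins, $l=L_2$, $S=\emptyset$, and an arm $i_2\ne w$ with $L_2$ defeats. Otherwise take all $s$ wins, $l=L_1+s-1$ and $i_2=i$. Then $F$ contains at least $L_i-l$ losses of $i$, and these supply $S$.

The description for $|\mathcal C|\ge2$ underlies Theorem 6 of KHN. Reversing one win of $w$ overturns it, and so does reversing a set in (b). Conversely, an overturning set with no win of $w$ must leave some $i$ with fewer than $L_1$ defeats, so it contains a set in (b). ∎

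## B Proofs on the Regret Lower Bound

*Proof of Lemma 1.* We use the change of measure of Lai and Robbins (1985). All estimates are uniform over $U$.

Let $\epsilon=(\frac12\log\lambda)^{-1/\alpha}$. For large $T$, every matrix with gap at least $\epsilon$ has expected regret at most $\mathrm e^{2\sqrt\lambda}$. If $\hat w_T$ is not a Copeland winner, then $R(T)\ge T/(2K^2)$. So under any such matrix,
$$\mathbb P(\hat w_T\text{ is not a Copeland winner})\le2K^2\mathrm e^{2\sqrt\lambda-\lambda}.\tag{4}$$

Fix $w\in\mathcal C$ and a set $F$ that overturns $w$. Let
$$H=\Big\{\hat w_T=w,\ \sum_{e\in F}d_e(\nu)N_e(T)<\lambda'\Big\}.$$
Obtain $\nu'$ from $\nu$ by moving each entry in $F$ to the other side of $1/2$, at distance $\epsilon$. Then $d_{\rm KL}(\nu_e,\nu'_e)=(1+O(\epsilon))d_e(\nu)$ for $e\in F$.

The log-likelihood ratio of the first $k$ outcomes of $e$ is a sum of bounded i.i.d. terms. By Hoeffding's inequality and a union bound, with probability $1-O(1/\lambda)$ it exceeds its mean by at most $\lambda^{2/3}$ for all $e\in F$ and $k\le\lambda/d_e(\nu)$. On the intersection of this event with $H$, the log-likelihood ratio of the whole history is at most
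$$(1+O(\epsilon))\lambda'+M\lambda^{2/3}\le\lambda-\tfrac12\lambda(\log\lambda)^{-q}.$$
Since $w$ is not a Copeland winner of $\nu'$, (4) gives
$$\mathbb P_\nu(H)\le O(1/\lambda)+2K^2\exp\big(2\sqrt\lambda-\tfrac12\lambda(\log\lambda)^{-q}\big)=O(1/\lambda).$$
Take a union bound over $w$ and $F$, and apply (4) to $\nu$. Constraints involving a free pair hold by the definition of $Z$. ∎

The next lemma shows that a small perturbation can favor any cheapest winner.

**Lemma 10.** *Let $|\mathcal C|\ge2$, let $c$ be the price vector of a matrix, and let $w\in\mathcal W(c)$. Let $D$ be the set of pairs won by $w$ or lost by a Copeland winner other than $w$. Obtain $c^\delta$ by multiplying the prices in $D$ by $1-\delta$. There is $\gamma>0$ such that, for all small $\delta>0$, every vertex $x\notin P_w$ has $g_{c^\delta}(x)\ge\gamma\delta$.*

*Proof.* Group the pairs by their loser. Each constraint in Fact 9 involves only one group, so an optimal allocation minimizes the cost of each group separately. In $P_v$, the group of $v$ has minimum cost zero. The group of any other $i\in\mathcal C$ has a minimum cost $\beta_i\ge0$ that does not depend on $v$.

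Let $x$ be a vertex of $P_v$ with $g_c(x)=0$. Pairs that $w$ wins against Copeland winners are free, so
$$\sum_{e\in D}c_ex_e=\sum_{e\text{ won by }w}c_ex_e+\sum_{i\in\mathcal C\setminus\{v,w\}}\beta_i\ \le\ \sum_{e\text{ won by }w}c_e+\sum_{i\in\mathcal C\setminus\{w\}}\beta_i=:s.$$
Equality holds if $v=w$. Hence $C^*(c^\delta)\le C^*(c)-\delta s$.

Suppose equality holds with $v\ne w$. Then $x_e=1$ on all wins of $w$, and $\beta_v=0$. The latter means that the free coordinates alone satisfy (b) for $i=v$. Thus $x\in P_w$.

So the inequality is strict at each optimal vertex outside $P_w$, which gives the claim for these finitely many vertices. At non-optimal vertices, $g_{c^\delta}$ stays bounded away from zero. ∎

*Proof of Theorem 2.* We may assume that $\mu$ has entries in $(0,1)$. Indeed, the interior of $U$ contains such a matrix with prices $(1+s)c(\mu)$ for small $s>0$, and its coefficient is $(1+s)\kappa(\mu)$.

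Write $c=c(\mu)$ and fix $\varepsilon\in(0,1)$. Shrink $U$ to a closed ball to which Lemma 1 and Fact 8(i) apply. Let $\kappa'$ be any real number larger than the limsup. It suffices to prove $\kappa'\ge(1-\varepsilon)\kappa$.

Let $T_j=\lceil\mathrm e^{j^2}\rceil$, and let $t_j$, $Z_j$, $G_j$, $\hat w_j$ denote $\lambda'$, $Z$, $G$, $\hat w$ at time $T_j$. Then $t_j\sim j^2$ and $h_j:=t_j/t_{j-1}-1\sim2/j$. Under $\nu$, put
$$\xi_j=\mathbf 1_{G_j}\,g_{c(\nu)}(Z_j/t_j)\ge0.$$
We have $R(T_j)\ge c(\nu)\cdot Z_j$. Also $\lambda-\lambda'=o(\phi(T))$ by Fact 7(i). Lemma 1 therefore gives, uniformly over $U$,
$$\mathbb E_\nu[\xi_j]\le\frac{\kappa'+o(1)}{\Lambda(j^2)}.\tag{5}$$
In particular $\kappa'\ge0$, so we may assume $\kappa>0$.

*Choice of the hard matrix.* Let $A$ attain the maximum in (1), so that $|A|\ge2$. Choose $\mu'$ in the interior of $U$ with $\mathcal W(c(\mu'))=A$. Let $j_0\to\infty$, and put $\delta=j_0^{-2}$ and $j_1=\lfloor\mathrm e^{j_0^2/2}\rfloor$.

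By Lemma 1, (5) and Markov's inequality, $\mathbb P_{\mu'}(\hat w_{j_0}\in A)\to1$. Let $p$ be the law of $\hat w_{j_0}$ under $\mu'$, conditioned on this event. Choose $w\in A$ with $\sum_up_uW(u,w)\ge\kappa$.

Apply Lemma 10 to $c(\mu')$ and $w$. The perturbed prices are those of a matrix $\nu\in U$ that differs from $\mu'$ by $O(\delta)$, and only on non-free pairs. Under $\mu'$, these pairs are drawn $O(j_0^2)$ times in expectation up to $T_{j_0}$. By Fact 6(iii), the divergence between the two laws at that time is $O(\delta^2j_0^2)\to0$. By Pinsker's inequality, the law of $u:=\hat w_{j_0}$ under $\nu$ is $p+o(1)$.

*Construction of a route.* Fix $\eta\in(0,1/2)$. Under $\nu$, the following all hold with probability tending to one:

- $u\in A$, and $G_j$ occurs for all $j_0\le j\le j_1$;
- $g_c(Z_j/t_j)\le\eta$ for $j=j_0$ and $j=j_1$;
- $Z_{j_0}\ge(1-\eta)t_{j_0}x$ for some $x\in X_u$;
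- $Z_{j_1}\in(1-\eta)t_{j_1}P_w$.

The first item uses $\sum_{j\ge j_0}j^{-2}\to0$. The second and third follow from (5) and Fact 8, with $\mathcal V$ the vertices where $g_c=0$. For the fourth, $\delta\Lambda(j_1^2)\to\infty$, so (5) gives $\xi_{j_1}/\delta\to0$ in probability. Then apply Lemma 10 and Fact 8(ii) to $c(\nu)$, with $\mathcal V=P_w$.

On this event, put $s=(1-\eta)t_{j_0}$ and define $Y(s)=sx$. Set $Y=Z_{j_0}$ on $(s,t_{j_0}]$ and $Y=Z_j$ on $(t_{j-1},t_j]$ for $j_0<j\le j_1$. Finally, increase the endpoint value to $Y(t_{j_1})=Z_{j_1}/(1-\eta)$.

The algorithm is anytime, so $Y$ is nondecreasing. Hence $t\mapsto Y(st)/s$ is a route from $x$ to $w$. This rescaling does not change the cost integral. The initial interval and the tail beyond $t_{j_1}$ contribute $O(\eta)$. The interval $(t_{j-1},t_j]$ contributes at most $h_jg_c(Z_j/t_j)+C^*h_j^2$. By Fact 8(i),
$$W(u,w)\le\frac1{1-\varepsilon}\sum_{j_0<j\le j_1}h_j\xi_j+O(\eta)+O(1/j_0).$$

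Take expectations on this event, using (5) and $\xi_j\ge0$. By Fact 7(ii),
$$\sum_{j_0<j\le j_1}\frac2{j\Lambda(j^2)}\le\int_{j_0^2}^{j_1^2}\frac{dt}{t\Lambda(t)}\le1.$$
Letting $j_0\to\infty$ gives $\kappa\le\kappa'/(1-\varepsilon)+O(\eta)$. Now let $\eta\to0$. ∎

## C Proof of Theorem 3

**Lemma 11.** *$W$ satisfies the triangle inequality. The infimum defining $W(u,w)$ is unchanged if the starting point in $X_u$ is prescribed.*

*Proof.* Let $Y$ be a route to $v\in\mathcal W$ on $[1,b]$, and let $Y'$ be a route starting in $X_v$. For $D>b$, continue $Y$ by $Y(b)+(t-b)Y'(1)$ on $[b,D)$, and by $Y(b)+DY'(t/D)$ from $D$ on. The result is a route of cost $J_c(Y)+J_c(Y')+C^*b/D$. Letting $D\to\infty$ proves the first claim. For the second, take $Y$ to be the route with $b=1$ at the prescribed point. ∎

*Proof of Theorem 3.* For $x\in X_u$ and $x'\in X_w$, the route with $Y(1)=x$ and $Y(t)=x+tx'$ on $(1,2]$ costs $C^*$. Taking $p$ uniform proves (i). Part (iii) is the value of a $2\times2$ game with zero diagonal.

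For (ii), suppose first that the union is connected. The sets $X_w$ are closed, so their intersection graph is connected. Adjacent winners have $W=0$ in both directions. Lemma 11 then gives $W\equiv0$.

Now suppose the union is disconnected. The sets $X_w$ are convex, so $\mathcal W$ splits into two nonempty groups with $X_v\cap X_{v'}=\emptyset$ across groups. Linear programs attain their minima, so there is $\gamma>0$ with $g_c\ge\gamma$ on each such $P_v\cap P_{v'}$. Choose $\eta>0$ smaller than every positive $C_v-C^*$ and such that $(C^*+\eta)\mathrm e^{2\eta}<C^*+\gamma$.

Take a route from $X_u$ to a winner $w$ in the other group. Extend it by $tY(1)$ for $t<1$, and by $Y(b)+(t-b)x'$ with $x'\in X_w$ for $t>b$. Then
$$J_c(Y)=\int_0^\infty g_c(Y(t)/t)\,\frac{dt}t.$$
Suppose $J_c(Y)<\eta^2$. Then each interval $[\mathrm e^{i\eta},\mathrm e^{(i+1)\eta})$, $i\in\mathbb Z$, contains a time $s_i$ with $g_c(Y(s_i)/s_i)\le\eta$. So $Y(s_i)\in s_iP_{v_i}$ for some $v_i\in\mathcal W$. We can take $v_i=u$ for small $i$ and $v_i=w$ for large $i$.

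Some consecutive $v_i,v_{i+1}$ lie in different groups. Then $Y(s_{i+1})/s_i$ belongs to $P_{v_i}\cap P_{v_{i+1}}$ and costs at most $(C^*+\eta)\mathrm e^{2\eta}$, a contradiction. Thus $W\ge\eta^2$ across groups. Any $p$ gives one group mass at least $1/2$, so taking $A=\mathcal W$ in (1) yields $\kappa\ge\eta^2/2$. ∎

## D Proofs of Theorems 4 and 5

We state three lemmas and then derive the regret bounds. The lemmas are proved in Appendices E–G. Unless stated otherwise, plans and the schedule $y$ now refer to the true tournament, and $c$ is the true price vector.

**Lemma 12** (Levels). *The verdict of a pair at level $z$ is wrong with probability at most $\mathrm e^{-(1+2\Delta^2)z}$. For all integers $n\ge1$ and all $u\ge0$,*
$$\mathbb P\Big(\max_{z\le n}|\tau_e(z)-z/d_e|>Bu\sqrt n\Big)\le3\mathrm e^{-u}.$$

**Lemma 13** (From schedules to regret). *Run Algorithm 1 with any schedule and any deterministic lengths $\Theta_\ell$. Suppose $\Theta_\ell\ge T$ for all $\ell\ge n$. Let $\bar y$ be the coordinatewise maximum of $y(1),\dots,y(n)$. Then*
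$$\mathbb E[R(T)]\le\mathbb E[c\cdot\bar y]+B\sqrt n+\sum_{\ell\ge1}\Theta_\ell(2\ell+1)^M\mathrm e^{-(1+2\Delta^2)\ell}.$$

Call a plan with parameter $a$ *accurate* if $\|\hat c-c\|_1\le a^{-3}/4$. By Lemma 12, this fails with probability at most $3M\mathrm e^{-a^2/B}$. The *value* of a plan is $\max_{w\in A}\sum_up_uJ_c(Y^{uw})$.

**Lemma 14** (Values of plans). *Every accurate plan has value at most $B$. For every $\mu$ and $\varepsilon>0$, there are a neighborhood $U$ and a number $a^*$ such that, under each $\nu\in U$, every accurate plan with $a\ge a^*$ has value at most $\kappa(\mu)+\varepsilon$.*

*Proof of Theorem 4.* Take $n=\lceil(\sqrt\lambda+2M+4)^2\rceil$, so that $\lambda\le n\le\lambda+B\sqrt\lambda$. Since $\log(2\ell+1)\le2\sqrt\ell$, we have $\Theta_\ell\ge T$ for $\ell\ge n$. The series in Lemma 13 is at most $1$, so it remains to bound $\mathbb E[c\cdot\bar y]$.

We may assume that $n$ exceeds an absolute constant, since otherwise $c\cdot\bar y\le B$. Let $k\ge3$ satisfy $\rho_k<n\le\rho_{k+1}$.

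*Earlier stages.* The schedule is nondecreasing on $(\rho_k,n]$, and $y(n)\ge\rho_kx_{k-1}$. On $(\rho_{k-1},\rho_k]$, (2) gives $y(\ell)\le\rho_{k-1}b_{k-1}\mathbf 1+\rho_kx_{k-1}$. Before that, $y(\ell)\le2\rho_{k-1}\mathbf 1$. Both $\rho_{k-1}$ and $b_{k-1}$ are at most polylogarithmic in $n$, because $a_{k-1}\le\log n$. Hence
$$c\cdot\bar y\le c\cdot y(n)+B\sqrt n.$$

*The current stage.* Let $\omega_i$ be the waste of $Y_i$. Then $0\le\omega_k\le B\log n$, and (2) gives
$$c\cdot y(n)\le C^*n+n\,g_c(x_k)+\rho_k\,\omega_k(n/\rho_k).\tag{6}$$

Let $\mathcal G$ be the event that every plan with $a_i\ge(\log n)/63$ is accurate. It depends only on the outcomes and $a_0$. Since $a_{i+1}\ge a_i+1$,
$$\mathbb P(\mathcal G^c)\le B\exp(-(\log n)^2/B).\tag{7}$$
As $c\cdot y(n)\le Bn$, the event $\mathcal G^c$ contributes at most $Bn/(\log n)^2$ to the expectation.

From $n\le a_{k+1}^{21}$ we get $a_k\ge(\log n)/21$. So on $\mathcal G$,
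$$g_c(x_k)\le2a_k^{-2}=O((\log n)^{-2}).$$

The last term of (6) is at most $Bn/(\log n)^2$ if $\rho_k\le n/(\log n)^3$. Otherwise $k$ belongs to
$$\mathcal I=\big\{i:\ n\mathrm e^{-D}(\log n)^{-3}\le a_i^{20}\le n\big\},\qquad D=\sqrt{(\log n)/20}.$$
This set depends only on $a_0$. By Fact 7,
$$\mathbb E|\mathcal I|\le(1+o(1))D/\Lambda(n).$$
Here and below, the $o(1)$ terms depend only on $n$.

*Averaging the switch.* Fix $i\in\mathcal I$ and work on $\mathcal G$. Plans $i-1$ and $i$ are both accurate. Under the estimated prices of plan $i-1$, the cost of $w_i$ exceeds the minimum by at most
$$2a_i^{-2}+a_{i-1}^{-3}/2\le a_{i-1}^{-3}.$$
So $w_i$ belongs to the candidate set $A$ of plan $i-1$.

Given the outcomes and $a_0$, the targets $w_{i-1}$ and $w_i$ are independent. The conditional mean of $J_c(Y_i)$ is therefore at most the value of plan $i-1$. Let $\bar v$ be a deterministic bound on this value from Lemma 14.

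The route $Y_i$ does not depend on $V_i$. Given everything else, $\rho_i$ has density at most $1/(\rho\sqrt{\log a_i})$, and $\sqrt{\log a_i}=(1-o(1))D$. Thus
$$\mathbb E_{V_i}\big[\mathbf 1\{\rho_i<n\}\,\rho_i\omega_i(n/\rho_i)\big]\le\frac{1+o(1)}D\int_0^n\omega_i(n/\rho)\,d\rho=(1+o(1))\frac nD\,J_c(Y_i).$$
Summing over $\mathcal I$ and collecting the other terms gives
$$\mathbb E[c\cdot\bar y]\le C^*n+(1+o(1))\,\bar v\,\frac n{\Lambda(n)}+\frac{Bn}{(\log n)^2}.\tag{8}$$
We have $n/\Lambda(n)\le\phi(T)+B\sqrt\lambda$ and $\Lambda(n)=o((\log n)^2)$. The two bounds of Lemma 14 now give (i) and (ii), since $B$ is bounded on a small neighborhood of $\mu$.

For (iii), every accurate plan with large enough $a$ targets the unique cheapest winner. Its target vertex is exactly optimal, because there are finitely many vertices. So for large $n$, on $\mathcal G$, we have $g_c(x_k)=0$.

If $\rho_k>n^{1/3}$, then $a_{k-1}\ge(\log n)/63$. In that case $w_{k-1}=w_k$, the vertex $x_{k-1}$ is optimal, and $\omega_k=0$. Otherwise the last term of (6) is at most $Bn^{1/3}\log n$. By (7), the event $\mathcal G^c$ contributes $o(1)$. This proves (iii). ∎

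*Proof of Theorem 5.* (i) If all arms are Copeland winners, the regret is zero. Otherwise, reversing all losses of a non-winner overturns every $w\in\mathcal C$, so $C^*\ge1/(2K)$.

Regret is nondecreasing in $T$, so we may assume that $\lambda$ exceeds an absolute constant. With the new lengths, Lemma 13 applies with $n=\lceil\lambda-\lambda/(2\sqrt{\log\lambda})\rceil$. The $\ell$-th term of its series is at most
$$2(2\ell+1)^M\exp\big(\ell/\sqrt{\log(\ell+2)}-2\Delta^2\ell\big).$$
The exponent is at most $-\Delta^2\ell$ once $\ell\ge\exp(\Delta^{-4})$, so the series is at most $\exp\exp B$. The schedule is unchanged, and (8) gives
$$\mathbb E[R(T)]\le C^*\lambda-\frac\lambda{4K\sqrt{\log\lambda}}+\frac{B\lambda}{\log\lambda}+\exp\exp B.$$
The two middle terms have a positive sum only if $\log\lambda\le(4KB)^2$. They can therefore be absorbed into the last term.

For the converse, note that $C^*\le M/(2\Delta^2)$. An algorithm with the stated bound would thus be moderately consistent and have a locally bounded remainder. This contradicts Theorem 2 at a top cycle with $m\ge2$ (Section 5).

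(ii) The initial draws cost at most $B\lambda^{2/3}$ in expectation. With $\hat c_e=r_e\tau_e(z)/z$, Lemma 12 gives
$$\mathbb E[g_c(x)]\le2\,\mathbb E\|\hat c-c\|_1\le B\lambda^{-1/3}.$$
Apply Lemma 13 with $\bar y=nx$ and $n\le\lambda+B\sqrt\lambda$. ∎

## E Proof of Lemma 12

Omit the subscript $e$ and suppose $\mu>1/2$. We have $\mathrm e^{\Psi(k)}=2^k\int_0^1p^s(1-p)^{k-s}dp$. Under a fair coin this is a martingale started at $1$, so $\tau(z)<\infty$ with probability at most $\mathrm e^{-z}$.

Since $\Psi(k)\le k$, we have $\tau(z)\ge z$. Since $\Psi(k)\le0$ when $s=k/2$, verdicts are never tied. On a path with $s<k/2$, the likelihood ratio of $\mu$ to a fair coin is at most $(4\mu(1-\mu))^{k/2}\le\mathrm e^{-2\Delta^2k}$. Changing measure at $\tau(z)$ proves the first claim.

Let $f_k=\mu^s(1-\mu)^{k-s}$ and $S_k=\log(2^kf_k)$. The process $\mathrm e^{\Psi(k)-S_k}$ is a nonnegative supermartingale under $\mu$. It is at least $1/(k+1)$, because $\binom ksf_k\le1$. So with probability at least $1-\mathrm e^{-u}$,
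$$-\log(k+1)\le\Psi(k)-S_k\le u\quad\text{for all }k.$$

The walk $S_k$ has drift $d$. Its increments $\xi$ satisfy $\xi\le\log2$ and $\mathbb E[\mathrm e^{-\xi}]\le1$. Hence $\log\mathbb E[\mathrm e^{\theta(\xi-d)}]=O(\theta^2)$ for $|\theta|\le1/2$, with an absolute constant.

Take $u\ge1$, since the claim is trivial otherwise, and fix $\theta\in(0,1/2]$. Apply Ville's inequality with $\pm\theta$, and use $\log(k+1)\le\sqrt k\le\theta k+1/\theta$. With probability at least $1-3\mathrm e^{-u}$,
$$|\Psi(k)-dk|\le A_0(\theta k+u/\theta)\quad\text{for all }k,$$
where $A_0\ge1$ is absolute. Choose $\theta=d/(2A_0\sqrt n)$. The right side becomes $dk/(2\sqrt n)+v$, with $v=2A_0^2u\sqrt n/d$.

On this event, $\tau=\tau(z)$ is finite for $z\le n$, and $\Psi(\tau-1)<z\le\Psi(\tau)$. The first inequality gives $d\tau\le1+2n+2v$. The two together give
$$|d\tau-z|\le1+\frac{d\tau}{2\sqrt n}+v\le2+\sqrt n+2v.$$
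Divide by $d\ge2\Delta^2$. ∎

## F Proof of Lemma 13

Suppose stage $\ell$ draws $(w,w)$ for a non-winner $w$. Let $F$ be the set of pairs on which $\sigma$ is wrong. This set overturns $w$ in $\sigma$, so $\sum_{e\in F}z_e\ge\ell$. Each $e\in F$ has a wrong verdict at level $z_e\le2\ell$.

There are at most $(2\ell+1)^M$ choices of $F$ and its levels. By Lemma 12 and independence across pairs, each choice has probability at most $\mathrm e^{-(1+2\Delta^2)\ell}$. This gives the series in the lemma.

For the remaining draws, let $\zeta$ be the largest level at which some pair has a wrong verdict, or $0$ if there is none. Then $\mathbb P(\zeta\ge z)\le2M\mathrm e^{-z}$. Every stage $\ell>\zeta^2$ uses the true tournament and passes the test in line 4. So no stage after $\max\{n,\zeta^2+1\}$ draws a pair by round $T$. Therefore
$$N_e(T)\le\tau_e(2\zeta^2+2)+\tau_e(\bar z_e),\qquad\bar z_e=\max\{\lceil\sqrt n\rceil,\lceil\bar y_e\rceil\}\le2n.$$

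By the Cauchy–Schwarz inequality and Lemma 12, the first term has mean at most
$$\sum_{z\ge0}\big(\mathbb E[\tau_e(2z^2+2)^2]\,\mathbb P(\zeta\ge z)\big)^{1/2}\le B.$$
By the maximal bound in Lemma 12, the second has mean at most $\mathbb E[\bar y_e]/d_e+B\sqrt n$. Multiply by $r_e$ and sum over $e$. ∎

## G Proof of Lemma 14

A grid route satisfies $Y(t)\le2t\mathbf 1$. So for any two price vectors $c_1,c_2$,
$$|J_{c_1}(Y)-J_{c_2}(Y)|\le3\|c_1-c_2\|_1(1+\log b).\tag{9}$$
For an accurate plan, $b\le Q+1$. Replacing $\hat c$ by the true prices therefore changes each route cost by $O(a^{-3}\log(Q+2))$, which is bounded and tends to zero as $a\to\infty$.

The route equal to $t_1\mathbf 1$ on $(1,t_1]$ is always available. Hence $J_{\hat c}(Y^{uw})\le2\|\hat c\|_1\le B$, and the same bound holds for $Y^{uu}$. This proves the first claim.

For the second claim, let $c_0=c(\mu)$, and let $W$, $\mathcal W$, $X_u$ and $\mathcal A$ refer to $\mu$. By taking $U$ small and $a^*$ large, we can make $\hat c$ as close to $c_0$ as we wish.

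*The candidate set belongs to $\mathcal A$.* The feasible set in step 2 is the cone of price vectors with $c'\cdot(x^u-x)\le0$ for all $u\in S$ and all vertices $x$. The vector $\hat c$ violates these inequalities by at most $a^{-3}$. Only finitely many such systems exist for a given $K$. So Fact 6(ii) gives $\|c'-\hat c\|_1\le H_Ka^{-3}$, where $H_K$ depends only on $K$.

Every $u\in\mathcal W(c')$ then has $g_{\hat c}(x^u)\le2H_Ka^{-3}$. Hence $A=\mathcal W(c')$ once $a\ge2H_K$. There are finitely many subsets of $\mathcal C$, so $\mathcal W(c')\in\mathcal A$ whenever $c'$ is close enough to $c_0$. Thus $A\in\mathcal A$. Moreover $x^u\in X_u$ for $u\in A$, because a vertex of $P_u$ that is cheapest at prices near $c_0$ is cheapest at $c_0$.

*The routes are nearly optimal.* For each distinct $u,w\in\mathcal W$ and each vertex $x$ of $P_u$ in $X_u$, Lemma 11 gives a route from $x$ to $w$ with $J_{c_0}\le W(u,w)+\varepsilon/4$. Extend it along $X_w$ so that $b$ is an integer, and truncate the coordinates of $Y(t)$ at $t$. Neither operation increases its cost. We obtain finitely many routes, which depend only on $\mu$ and $\varepsilon$.

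For $Q\ge b$, replacing $Y$ by $Y(t_j)$ on each $(t_{j-1},t_j]$ gives a grid route. By monotonicity, this raises $J_{c_0}$ by at most $c_0\cdot Y(b)/Q$. Since $Q\to\infty$ with $a$, (9) gives, for small $U$ and large $a^*$,
$$J_{\hat c}(Y^{uw})\le W(u,w)+\varepsilon/2\qquad(u,w\in A).$$
For $u=w$ this holds because $J_{\hat c}(Y^{uu})\le a^{-2}$.

By (1), the game solved in step 4 has value at most $\kappa(\mu)+\varepsilon/2$. Passing from $\hat c$ to the true prices adds at most $\varepsilon/2$ when $a^*$ is large. ∎
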